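\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{A Cube-Root Energy-Delay Law for Inter-Frame\\ Compression of Gaussian Sensor Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wireless node must deliver time-correlated sensor data under an average distortion constraint. The algorithm of Neely and Sharma compresses each frame of data separately. We determine how much is gained by removing this restriction. The sensors are independent Gaussian sources with a common smooth positive spectrum that crosses the reverse water-filling level with nonzero slope. Only transmission power is charged, and peak power supports the required rate in every channel state.

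With a deadline of $L$ slots, separate compression exceeds the minimum average power by $\Theta(1/L)$. We prove that every policy exceeds it by $\Omega(1/L^3)$. If the channel is static, or its minimum power function is locally affine, a lookahead algorithm attains this bound including the leading constant. For nondegenerate fading with smooth, strictly concave rate-power curves, the optimal excess is $\Theta(1/L^2)$. The lower bounds hold for any number of sensors, while the algorithms use known statistics and sufficiently many sensors. The last two orders also hold for average delay, if data is delivered in order at times that do not depend on its values.
\end{abstract}

\section{Introduction}

We study a wireless node that gathers samples from $N$ sensors on every timeslot and forwards them in compressed form over a single link. The samples of each sensor are correlated in time. The receiver must reconstruct them within a given delay and with a given average distortion. Waiting saves energy in two ways. The node can hold its bits for a better channel state, and it can hold raw samples until later ones arrive and then describe them with fewer bits. The goal is to find how quickly average power can approach its minimum as the allowed delay grows.

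Neely and Sharma \cite{ns} give a joint compression and transmission algorithm whose power is within $O(1/V)$ of optimal, with delay $O(V)$. Optimality there is relative to a fixed table of compression options. They treat time correlation by collecting samples into frames, and they note that inter-frame compression is outside their model \cite[Section 2.3]{ns}. Later work on energy, delay and distortion also compresses the data of different slots separately \cite{castiglione,orhan}.

The first benefit of waiting is well understood. Excess power $\epsilon$ requires delay of order $\epsilon^{-1/2}$ for strictly convex power curves \cite{bg}, and logarithmic delay can suffice for piecewise linear ones \cite{neely07}. Related laws appear in \cite{tse,vm,qv}.

The second benefit belongs to sequential source coding. Work in \cite{gp,do} treats coding with no lookahead, and \cite{zke} attains the Gaussian rate-distortion function by prediction with noncausal filters. The closest result is that of Ma and Ishwar \cite{mi}. They characterize coding with a finite frame delay, and show that one frame of delay is as good as unlimited delay for a Gauss-Markov source, under a semidefiniteness condition that holds at low distortion. At higher distortion, part of the spectrum lies below the water level. For this range, the best bound we know on the loss caused by delay $L$ is the $O(1/L)$ bound from block coding (see \cite{wz}), and we know of no lower bound.

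In this paper we determine the loss in that range and combine it with the transmission problem. Under the assumptions of Section \ref{sec:model}, and with the number of sensors free to grow, the smallest deadline that permits excess power $\epsilon$ is:
\begin{itemize}
\item $\Theta(1/\epsilon)$ if frames are compressed separately;
\item $(1+o(1))(\lambda\beta\kappa/\epsilon)^{1/3}$ with unrestricted compression, if the channel is static or its minimum power function is locally affine;
\item $\Theta(\epsilon^{-1/2})$ with unrestricted compression, under nondegenerate fading with smooth, strictly concave rate-power curves.
\end{itemize}
Here $\lambda$ is the marginal power cost of rate, $\beta$ depends only on the slopes of the log-spectrum at the water level, and $\kappa$ is a universal constant.

The next section describes the model. Section \ref{sec:lower} develops the lower bounds, and Section \ref{sec:alg} gives a matching algorithm. Section \ref{sec:fading} treats strictly concave rate-power curves, and Section \ref{sec:example} gives an example.

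\section{System Model}\label{sec:model}

Logarithms are natural. We write $u_+=\max[u,0]$, $u_-=\max[-u,0]$ and $\av{f}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. For a process $Y(t)$, let $\overline{Y}=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E Y(t)$.

On slot $t\in\{0,1,2,\ldots\}$ the node receives $x(t)=(x_1(t),\ldots,x_N(t))$. The sequences $x_i$ are independent, zero-mean, stationary and Gaussian. Each has spectral density $F(\omega)$, normalized so that its variance is $\av F$. The node may store raw samples for as long as it wishes.

\subsection{Transmission and Delay}

The link is that of \cite{ns}, with power and rate measured per sensor. Channel states $S(t)$ are i.i.d.\ over a finite set, with probabilities $\pi_s>0$, and are independent of the data. Power $P(t)$ is chosen from a compact set $\mathcal P\subset[0,P_{max}]$ containing $0$ and $P_{max}$. The rate-power curve $C(P,s)\ge0$ is continuous in $P$, vanishes at $0$, and is largest at $P_{max}$. Let $\mu_{max}=\max_sC(P_{max},s)$.

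Both ends observe the channel states and may share random coins. On slot $t$ the node uses all it has observed to choose $P(t)$ and a word $M(t)$ of at most $NC(P(t),S(t))/\log2$ bits. The word belongs to a prefix-free set known to the receiver, so that its length carries no free information. Let $\zeta$ denote the entire channel sequence together with all random coins.

The receiver outputs a reconstruction $y(t)$ of $x(t)$ at the end of slot $t+L(t)$. A policy has \emph{deadline} $L$ if $L(t)=L$ for all $t$. It has \emph{average delay} $L$ if the delays $L(t)$ are determined by $\zeta$, the times $t+L(t)$ are non-decreasing, and $\overline{L(\cdot)}\le L$. The distortion is $D(t)=|x(t)-y(t)|^2/N$, and we require $\overline D\le d_{av}$.

\subsection{Assumptions and the Control Objective}

Define the water level $\theta$ and the rate $r^*$ by
\[
d_{av}=\av{\min[F,\theta]},\qquad r^*=\tfrac12\av{(\log(F/\theta))_+}.
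\]
Thus $r^*$ is the rate-distortion function at $d_{av}$ \cite{berger}. As in \cite{ns}, let $g^*(r)$ be the least average power with which a stationary randomized rule achieves average rate $r$. This function is convex, and the minimum is attained. Let $P^*_{av}=g^*(r^*)$. We assume throughout:
\begin{itemize}
\item[(A1)] $F$ is positive and twice continuously differentiable on the circle. The set $\{F=\theta\}$ is nonempty, and $F'(\omega_j)\neq0$ at each of its points $\omega_j$.
\item[(A2)] $C(P_{max},s)>r^*$ for all $s$, and $g^*$ is differentiable at $r^*$.
\end{itemize}
We call the finitely many points $\omega_j$ \emph{crossings}, and define the positive constants
\[
\lambda=(g^*)'(r^*),\qquad \beta=\frac1{8\pi}\sum_j\left(\frac{F'(\omega_j)}{\theta}\right)^2 .
\]
Let $\Delta(L)$ be the infimum of $\overline P-P^*_{av}$ over all $N$ and all policies with deadline $L$ that meet the distortion constraint. Define $\Delta_{av}(L)$ in the same way for average delay $L$. Then $\Delta_{av}(L)\le\Delta(L)$.

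\subsection{Discussion of the Model}

The frames of \cite{ns} correspond to the following class. A \emph{batch policy} cuts time into groups of $n$ slots. When a group is complete, the node selects one word from a prefix-free code and queues it for transmission. The group is reconstructed from that word alone. The code and decoder may depend on $\zeta$, and the word may name the compression option used. A deadline $L$ forces $n\le L+1$. Let $\Delta_{batch}(L)$ be the infimum excess power in this class.

Unlike \cite{ns}, we let every sensor report on every slot, and we do not charge for computation. Our lower bounds remain true if computation is charged, and they hold for every $N$. Our algorithms know the statistics and need $N$ large in terms of $L$, as is usual in sequential coding \cite{mi}.

\section{Minimum Average Power under a Delay Constraint}\label{sec:lower}

In all proofs we rescale the data so that $\theta=1$. Define
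\[
\Gamma(u)=u-1-\log u\ \text{ for }u\ge1,\qquad \Gamma(u)=0\ \text{ for }u\le1 .
\]
This function is convex and its derivative is $1$-Lipschitz. We have
\begin{equation}\label{eq:base}
\av{F-\Gamma(F)}=2r^*+d_{av}.
\end{equation}
With unlimited delay, the optimal reconstruction is the source passed through the filter
\[
H^*=\Gamma'(F)=(1-1/F)_+ ,
\]
plus independent noise. This filter has a corner at each crossing. Let $c_j=|F'(\omega_j)|$ and $\varepsilon_j=\sgn F'(\omega_j)$, and let $\delta(\omega)$ be the distance from $\omega$ to the nearest crossing. If that crossing is $\omega_j$, the \emph{local coordinate at scale $n$} is the number $z$ with $\omega=\omega_j+\varepsilon_jz/n$. Note that $F(\omega)>1$ exactly when $z>0$.

\subsection{The Constant $\kappa$}

\begin{defn}
A function $h:\R\to[0,\infty)$ is \emph{admissible} if $h(z)-z_+$ is square integrable and the distributional Fourier transform of $h$ is supported in $[-1,1]$ (in angular frequency). Define
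\[
J(h)=\int_\R\left[(h(z)-z_+)^2+2z_-h(z)\right]dz,\qquad \kappa=\inf_{h\ \mathrm{admissible}}J(h).
\]
\end{defn}

Thus $\kappa$ is the cost of replacing a corner by a nonnegative band-limited function. Let $\mathcal V$ be the space of real functions whose Fourier transforms are smooth and compactly supported in $\R\setminus[-1,1]$.

\begin{lem}\label{lem:kappa}
(a) $1/(3\pi)\le\kappa<\infty$.

(b) The infimum is unchanged if it is restricted to admissible $h=k*z_+$, where $k$ is a real Schwartz function with Fourier transform supported in $[-1,1]$, $\int k=1$ and $\int zk(z)\,dz=0$.

(c) $\displaystyle\kappa=\sup_{v\in\mathcal V}\int_\R\left[z_+^2-(z+v(z))_+^2\right]dz$.
\end{lem}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{A Rate-Distortion Inequality}

Let $\mu(t)=\E[C(P(t),S(t))\mid\zeta]$. Because $\lambda$ is the slope of $g^*$ at $r^*$,
\[
\sum_s\pi_s\min_{P\in\mathcal P}[P-\lambda C(P,s)]=P^*_{av}-\lambda r^*.
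\]
Hence every policy satisfies
\begin{equation}\label{eq:power}
\overline P-P^*_{av}\ge\lambda(\overline\mu-r^*).
\end{equation}

Now fix $\zeta$ and a horizon $T$. Regard $x_i$ and $y_i$ as vectors indexed by $0\le t<T$, and let $\Sigma$ be the covariance matrix of $x_i$. Conditionally on $\zeta$, define
\[
I_T=\frac1NI(x;y),\qquad D_T=\sum_{t<T}\E D(t),\qquad \mathbf H=\frac1N\sum_i\E[y_ix_i^\top]\,\Sigma^{-1}.
\]

\begin{lem}\label{lem:matrix}
For any $y$ with finite second moments and any real $T\times T$ matrix $Q$,
\begin{equation}\label{eq:matrix}
2I_T+D_T\ge\tr\Sigma-\tr\Gamma\big((\Sigma+Q)^\top\Sigma^{-1}(\Sigma+Q)\big)+2\tr(Q\mathbf H).
\end{equation}
\end{lem}
\begin{proof}
Let $W$ be positive definite and let $G$ be any matrix. The differential entropy of $x$ given $y$ is at most the sum of the entropies of the vectors $x_i-Gy_i$. Comparing each with a Gaussian density of covariance $W^{-1}$ gives
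\[
2I_T\ge\log\det(W\Sigma)+T-\frac1N\sum_i\E\left[(x_i-Gy_i)^\top W(x_i-Gy_i)\right].
\]
Put $A=\Sigma^{-1/2}(\Sigma+Q)$, and obtain $B$ from $AA^\top$ by raising every eigenvalue below $1$ to $1$. Choose $W=\Sigma^{-1/2}B\Sigma^{-1/2}$ and $G=W^{-1}(I+\Sigma^{-1}Q)$. Then $G^\top WG=A^\top B^{-1}A\preceq I$, and so
\[
|x_i-y_i|^2-(x_i-Gy_i)^\top W(x_i-Gy_i)\ge|x_i|^2-x_i^\top Wx_i+2x_i^\top\Sigma^{-1}Qy_i .
\]
Taking expectations and averaging over $i$ yields
\[
2I_T+D_T\ge\tr\Sigma+(\log\det B+T-\tr B)+2\tr(Q\mathbf H).
\]
The term in parentheses equals $-\tr\Gamma(AA^\top)=-\tr\Gamma(A^\top A)$.
\end{proof}

We use three further facts. First, the prefix condition bounds the entropy of $M(t)$, given $\zeta$ and the earlier words, by $N\mu(t)$. Hence
\begin{equation}\label{eq:info}
I_T\le\sum_{t<T}\mu(t)+\mu_{max}L(T-1).
\end{equation}
Since $L(t+j)\ge L(t)-j$, averaging over $0\le j<\sqrt t$ shows that $\E L(t)=O(\sqrt t)$. The last term of (\ref{eq:info}) is therefore negligible in time averages.

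Second, the delay constraint forces
\begin{equation}\label{eq:zeros}
\mathbf H_{t,\tau}=0\quad\text{for }\tau>t+L(t).
\end{equation}
Indeed, row $t$ of $\E[y_ix_i^\top]\Sigma^{-1}$ holds the coefficients of the linear regression of $y_i(t)$ on $x_i$. The innovations of $x_i$ after slot $t+L(t)$ are independent of $y_i(t)$, so the regression uses no later sample.

Third, we use the standard Toeplitz limit theory \cite{gray}. A Toeplitz matrix whose symbol has summable Fourier coefficients is bounded in operator norm, and it is within $o(\sqrt T)$ in Frobenius norm of the circulant matrix with that symbol. This equivalence is preserved by sums, products, bounded inverses, and continuous functions of symmetric matrices.

\subsection{Lower Bounds on Power}

\begin{thm}\label{thm:batch}
(Separate Compression) Under (A1) and (A2), $\Delta_{batch}(L)=\Theta(1/L)$.
\end{thm}
\begin{proof}
See Appendix B.
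\end{proof}

This lower bound comes from the length of the batches alone. It cannot be removed by better queue management, such as the place-holder bits of \cite{ns}. The next theorem covers all policies.

\begin{thm}\label{thm:lower}
(Unrestricted Compression) Under (A1) and (A2):

(a) $\liminf_{L\to\infty}L^3\Delta(L)\ge\lambda\beta\kappa$.

(b) There is a constant $c>0$ such that $\Delta_{av}(L)\ge c/(1+L)^3$ for all $L$.
\end{thm}
\begin{proof}
Part (b) is proven in Appendix C. For (a), fix $v\in\mathcal V$ and define
\[
V(\omega)=\sum_j\sum_{m\in\mathbb Z}\frac{c_j}{L}\,v\big(\varepsilon_jL(\omega-\omega_j+2\pi m)\big).
\]
Crossings come in pairs $\pm\omega_j$ with opposite signs $\varepsilon_j$, so $V$ is even. By Poisson summation it is a trigonometric polynomial whose coefficients vanish for $|k|\le L$. Hence $V=2\operatorname{Re}p$, where $p=\sum_{k>L}p_ke^{-ik\omega}$ and the $p_k$ are real. The positive and negative frequency parts of $v$ are Schwartz functions, so
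\begin{equation}\label{eq:pdecay}
|p(\omega)|=O\big(L^{-1}(1+L\delta(\omega))^{-4}\big).
\end{equation}

Consider any policy with deadline $L$, and take $Q_{\tau,t}=p_{\tau-t}$. Then $\tr(Q\mathbf H)=0$ by (\ref{eq:zeros}). Average (\ref{eq:matrix}) over $\zeta$, divide by $T$, and let $T\to\infty$. Using (\ref{eq:base}), (\ref{eq:info}) and the Toeplitz limit, we obtain
\begin{equation}\label{eq:dual}
2(\overline\mu-r^*)\ge\av{\Gamma(F)-\Gamma\big(F+V+|p|^2/F\big)} .
\end{equation}
The right side depends on neither the policy nor $N$.

Use the local coordinate at scale $L$. For fixed $z$ we have $L(F-1)\to c_jz$, $LV\to c_jv(z)$ and $L|p|^2\to0$. Also $\Gamma(1+u)=u_+^2/2+O(|u|^3)$. Thus $L^2$ times the integrand of (\ref{eq:dual}) tends to
\[
\tfrac12c_j^2\left[z_+^2-(z+v(z))_+^2\right].
\]
It is $O((1+|z|)^{-3})$ uniformly in $L$, by (\ref{eq:pdecay}) and $|\Gamma'(1+u)|\le|u|$. Dominated convergence gives
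\[
\overline\mu-r^*\ge\frac{\beta}{L^3}\left(\int_\R\left[z_+^2-(z+v(z))_+^2\right]dz-o(1)\right).
\]
The result follows from (\ref{eq:power}) and Lemma \ref{lem:kappa}(c).
\end{proof}

\section{The Lookahead Compression Algorithm}\label{sec:alg}

The algorithm divides the deadline into a lookahead of $n$ slots and a queueing allowance of $\ell$ slots. Fix $h=k*z_+$ as in Lemma \ref{lem:kappa}(b). Fix also a smooth periodic function $\chi$ with $\chi(\omega)+\chi(-\omega)=1$ that equals $1$ near every crossing where $F'>0$.

\medskip
\noindent\emph{\underline{Filtering}:} Pass each sensor's samples through the filter
\begin{equation}\label{eq:filter}
H(\omega)=H_1(\omega)+H_1(-\omega),\qquad H_1(\omega)=\int_\R k(u)\,(\chi H^*)(\omega-u/n)\,du .
\end{equation}
This is a real, even trigonometric polynomial of degree at most $n$, so it needs $n$ slots of lookahead.

\smallskip
\noindent\emph{\underline{Compression}:} Every slot, produce one fixed-length index with a vector quantizer. Feed back the quantization errors so that the reconstruction noise has a chosen spectrum $Z$.

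\smallskip
\noindent\emph{\underline{Transmission}:} Queue the indices, and steer the backlog toward the middle of a buffer that holds $\ell$ of them.

\begin{thm}\label{thm:upper}
(Algorithm Performance) Suppose (A1) and (A2) hold, and that either the channel is static or $g^*$ is affine in a neighborhood of $r^*$. Then
\[
\lim_{L\to\infty}L^3\Delta(L)=\lambda\beta\kappa,\qquad \Delta_{av}(L)=\Theta(1/L^3).
\]
\end{thm}

If $\mathcal P$ is finite then $g^*$ is piecewise linear, so the theorem covers fading channels with discrete power levels unless $r^*$ is a breakpoint. For the static curve $C(P)=P$ it becomes a source coding statement: the rate lost to a delay of $L$ slots is $(\beta\kappa+o(1))/L^3$ nats per sample.

\subsection{Performance Analysis for Theorem \ref{thm:upper}}

There is one lemma for each stage. Define
\[
r(H,Z)=\tfrac12\av{\log(1+H^2F/Z)},\qquad d(H,Z)=\av{(1-H)^2F+Z}.
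\]

\begin{lem}\label{lem:filter}
For the filter (\ref{eq:filter}) and all large $n$, there is an even function $Z$, bounded above and away from zero, with $d(H,Z)<d_{av}$ and $r(H,Z)\le r^*+(\beta J(h)+o(1))/n^3$.
\end{lem}
\begin{proof}
\emph{Step 1: The cost at one frequency.} Put $u=\sqrt F|H|$. The expression $\log(1+u^2/Z)+Z+(1-H)^2F$ is minimized at $Z_H=\frac u2(\sqrt{u^2+4}-u)$, where the logarithm is read as $0$ if $u=0$. Differentiating in $u$ shows that the minimum is
\[
\mathcal L(H)=F-2FH+\int_0^{\sqrt F|H|}\big(w+\sqrt{w^2+4}\big)\,dw .
\]
Substitution gives $Z_{H^*}=H^*$, $d(H^*,H^*)=d_{av}$ and $\mathcal L(H^*)=F-\Gamma(F)$.

If $F>1$ then $\mathcal L'(H^*)=0$. If $F\le1$ then $H^*=0$, and the right derivative there is $2\sqrt F-2F\le1-F$. For $H>0$ we have $\mathcal L''(H)\le F(1+\sqrt FH)$. Finally, $\mathcal L(H)=\mathcal L(|H|)+4FH_-$. Taylor's theorem therefore gives
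\begin{equation}\label{eq:cost}
\mathcal L(H)-\mathcal L(H^*)\le(1-F)_+|H|+\tfrac F2\big(1+\sqrt F\max[|H|,H^*]\big)(H-H^*)^2+4FH_- .
\end{equation}
Negative values of $H$ are charged at first order even at a crossing. This is the reason for the constraint $h\ge0$.

\emph{Step 2: The shape of $H$.} Near a crossing with $F'>0$, write $(\chi H^*)(\omega_j+u)=c_ju_++\rho(u)$. For small $|u|$, the function $\rho$ has a Lipschitz derivative and vanishes when $u\le0$. The convolution in (\ref{eq:filter}) turns $c_ju_+$ into $c_jh(nu)/n$. It changes $\rho$ by $O(n^{-2})$, because $\int k=1$ and $\int uk(u)\,du=0$. Away from these crossings $\chi H^*$ is twice continuously differentiable, and it too changes by $O(n^{-2})$. Where the function being convolved vanishes locally, only the rapidly decreasing tails of $k$ contribute. The term $H_1(-\omega)$ treats the other crossings in the same way. In the local coordinate at scale $n$, for any fixed $z_0$, we thus have
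\begin{align}
H-H^*&=\frac{c_j}{n}(h(z)-z_+)+O(n^{-2})&&\text{for all }\omega,\label{eq:E1}\\
H&=\frac{c_j}{n}h(z)+O\big(n^{-2}(1+|z|)^{-4}\big)&&\text{for }z\le z_0.\label{eq:E2}
\end{align}
The function $h(z)-z_+$ decreases rapidly in both directions.

\emph{Step 3: Integration.} We have $H-H^*=O(1/n)$, while $H^*$ is at least a constant times $z/n$ for $z>0$. So we can fix $z_0$ with $H>0$ whenever $z>z_0$. By (\ref{eq:E2}) and $h\ge0$, it follows that $n^2H_-=O((1+|z|)^{-4})$. Moreover $n^2H_-\to0$ at each $z$ with $h(z)>0$, which is almost every $z$ because $h$ is analytic. Hence $\av{H_-}=o(n^{-3})$.

Apply dominated convergence to the first term of (\ref{eq:cost}) using (\ref{eq:E2}), and to the second using (\ref{eq:E1}). The remainder in (\ref{eq:E1}) has $L^2$ norm $o(n^{-3/2})$ and does not contribute. We obtain
\[
\av{\mathcal L(H)}-(2r^*+d_{av})\le\frac{\sum_jc_j^2}{2\pi n^3}\left(\frac{J(h)}2+o(1)\right)=\frac{2\beta J(h)+o(1)}{n^3}.
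\]

\emph{Step 4: The distortion constraint.} By (\ref{eq:E1}), $\av{|H-H^*|}=O(n^{-2})$. Since $Z_H$ is Lipschitz in $H$, we get $d(H,Z_H)=d_{av}+O(n^{-2})$. Fix a closed symmetric set $E\subset\{F>1\}$ of positive measure. Let $Z=Z_H+n^{-4}+\eta1_E$, with $\eta=O(n^{-2})$ chosen so that $d(H,Z)=d_{av}-n^{-4}$. On $E$ the minimizer $Z_H$ is bounded away from zero, so the change there has a second order cost. Elsewhere it costs at most $n^{-4}$. Thus $2r(H,Z)+d(H,Z)\le\av{\mathcal L(H)}+O(n^{-4})$, which proves the lemma.
\end{proof}

\begin{lem}\label{lem:coder}
Let $H$ be a real, even trigonometric polynomial of degree at most $n$, and let $Z$ be even and bounded above and away from zero. Let $r>r(H,Z)$ and $d>d(H,Z)$. For all large $N$ there is a code with $\overline D\le d$ that emits one index of at most $Nr$ nats per slot and reconstructs $x(t)$ from the indices emitted up to slot $t+n$.
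\end{lem}
\begin{proof}
See Appendix D.
\end{proof}

\begin{lem}\label{lem:link}
For $r$ near $r^*$ and large $\ell$, a constant stream of rate $r$ can be delivered with deadline $\ell$ and average power at most:

(a) $g^*(r)+O(1/\ell)$ in all cases;

(b) $g^*(r)+O(e^{-c\ell})$ for some $c>0$, if the channel is static or $g^*$ is affine near $r^*$;

(c) $g^*(r)+O((r-r^*)^2+\ell^{-2})$, if $g^*(m)=P^*_{av}+\lambda(m-r^*)+O((m-r^*)^2)$ near $r^*$.

\noindent The constants are uniform in $r$, and the schedule is known to the receiver.
\end{lem}
\begin{proof}
See Appendix E.
\end{proof}

Lemmas \ref{lem:coder} and \ref{lem:link} adapt known methods. The noise feedback structure, and the elimination of $Z$ in Step 1, follow \cite{zke,do}. Steering the backlog follows \cite{tse,bg,neely07}.

To prove Theorem \ref{thm:upper}, take $\ell=\lceil\sqrt L\rceil$ and $n=L-\ell$. Lemmas \ref{lem:filter} and \ref{lem:coder} meet the distortion constraint at rate $r=r^*+(\beta J(h)+o(1))/L^3$. Lemma \ref{lem:link}(b) delivers the indices on time with power $g^*(r)+o(L^{-3})$. Each index is split over at most $L+1$ slots, so rounding its pieces to whole bits has vanishing cost as $N\to\infty$. Hence $\limsup L^3\Delta(L)\le\lambda\beta J(h)$. Lemma \ref{lem:kappa}(b) and Theorem \ref{thm:lower} complete the proof. \qed

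\section{Fading with Strictly Concave Rate-Power Curves}\label{sec:fading}

Now suppose that power can be adapted continuously to the channel:
\begin{itemize}
\item[(A3)] $\mathcal P=[0,P_{max}]$, and each $C(\cdot,s)$ is twice continuously differentiable with positive first derivative and negative second derivative. Let $P_s$ minimize $P-\lambda C(P,s)$, and let $\mu_s=C(P_s,s)$. Some $P_s$ lies in $(0,P_{max})$, and the $\mu_s$ are not all equal.
\end{itemize}

\begin{thm}\label{thm:fading}
Under (A1)--(A3), both $\Delta(L)$ and $\Delta_{av}(L)$ are $\Theta(1/L^2)$.
\end{thm}
\begin{proof}
Varying the power in a state with $P_s\in(0,P_{max})$ verifies the hypothesis of Lemma \ref{lem:link}(c). The algorithm with $n=\ell=\lfloor L/2\rfloor$ then gives the upper bound. The lower bound is proven in Appendix F.
\end{proof}

Thus the full gain of inter-frame compression is available at the order of delay that fading alone requires. The lower bound does not follow from \cite{bg}, because a general inter-frame code has no given stream of arriving bits. The proof constructs such a stream from conditional mutual informations.

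\section{An Example}\label{sec:example}

Let $x_i(t+1)=\alpha x_i(t)+w_i(t)$, with $0<\alpha<1$ and standard Gaussian innovations. In the original units, $F(\omega)=1/(1+\alpha^2-2\alpha\cos\omega)$. Let the channel be static and satisfy (A2).

If $d_{av}\le(1+\alpha)^{-2}$, the optimal filter $1-\theta/F$ has degree one, and one slot of lookahead suffices. This is the phenomenon found in \cite{mi}. For every larger $d_{av}$ below the source variance, (A1) holds with two crossings $\pm\omega_0$. Theorem \ref{thm:upper} gives
\[
\Delta(L)\sim\frac{\lambda\kappa\,\alpha^2\theta^2\sin^2\omega_0}{\pi L^3},\qquad\text{where }\cos\omega_0=\frac{1+\alpha^2-1/\theta}{2\alpha}.
\]
In this range no finite delay attains the minimum power, even though the source is first order Markov.

\section{Conclusion}

For the Gaussian sources considered here, compressing frames separately forces a delay of order $1/\epsilon$. With many sensors, inter-frame compression reduces this to order $\epsilon^{-1/3}$ on static or locally affine links, and to order $\epsilon^{-1/2}$ under (A3). Neither order can be improved. We have not found a closed form for $\kappa$ or the leading constant in Theorem \ref{thm:fading}. The optimal tradeoff for a fixed number of sensors, or with a charge for computation, also remains open.

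\section*{Appendix A -- Proof of Lemma \ref{lem:kappa}}

(a) For admissible $h$, the Fourier transform of $h-z_+$ equals $1/\xi^2$ on $|\xi|>1$. Plancherel's theorem gives $J(h)\ge\frac1\pi\int_1^\infty\xi^{-4}d\xi=1/(3\pi)$. Next let $k_0$ be an even Schwartz probability density with Fourier transform supported in $[-1,1]$. Then $h_0=k_0*z_+$ is admissible and $h_0-z_+$ decreases rapidly, so $J(h_0)<\infty$.

(b) Let $h$ be admissible with $J(h)<\infty$. Choose a Schwartz function $\psi$ with $0\le\psi\le1$, $\psi(0)=1$, and Fourier transform supported in $[-1,1]$. Put
\[
h_\eta(z)=\psi(\eta z)h(z)+(1-\psi(\eta z))h_0(z)\ge0 .
\]
The function $h-h_0$ is band-limited and square integrable, so all its derivatives are bounded. Hence $w=h_\eta-h_0$ is Schwartz, and $h_\eta=(k_0+w'')*z_+$. This kernel has the required moments, and its transform is supported in $[-1-\eta,1+\eta]$. The integrand of $J$ is nonnegative and convex in $h$, so dominated convergence gives $\limsup_{\eta\to0}J(h_\eta)\le J(h)$. Replacing $h_\eta(z)$ by $(1+\eta)h_\eta(z/(1+\eta))$ restores the support condition and multiplies $J$ by $(1+\eta)^3$.

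(c) Let $\mathcal H=\{h\ge0:h-z_+\in L^2\}$. A member of $\mathcal H$ is admissible exactly when $\int hv=0$ for all $v\in\mathcal V$. Pointwise minimization gives
\begin{equation}\label{eq:lagr}
\min_{h\in\mathcal H}\Big[J(h)-2\int hv\Big]=\int\left[z_+^2-(z+v)_+^2\right]dz ,
\end{equation}
so the supremum in (c) is at most $\kappa$.

For the reverse inequality, view $J$ as a function of $h-z_+\in L^2$. It is convex, lower semicontinuous by Fatou's lemma, and at least $\|h-z_+\|_2^2$. Its sublevel sets in $\mathcal H$ are therefore weakly compact. Fix $\kappa'<\kappa$. No point of $\{J\le\kappa'\}$ is admissible. By compactness, there are $v_1,\ldots,v_m\in\mathcal V$ such that no point of this set is orthogonal to all of them. Define
\[
\Phi(b)=\inf\Big\{J(h):h\in\mathcal H,\ \int hv_i=b_i\text{ for all }i\Big\},\qquad b\in\R^m .
\]
This function is convex. Weak compactness shows that it is lower semicontinuous and that $\Phi(0)>\kappa'$. It therefore has an affine minorant $\kappa'+2\sum_ia_ib_i$. For $v=\sum_ia_iv_i$, the left side of (\ref{eq:lagr}) is at least $\kappa'$. \qed

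\section*{Appendix B -- Proof of Theorem \ref{thm:batch}}

We use a trace comparison in the style of \cite{ls}. Let $u_1,\ldots,u_n$ be the eigenvalues of the $n\times n$ covariance matrix $\Sigma$. Let $\phi_1,\ldots,\phi_n$ be the Fourier transforms of corresponding orthonormal eigenvectors. Then $\av{|\phi_j|^2}=1$, $\av{F|\phi_j|^2}=u_j$ and $\sum_j|\phi_j|^2=n$. Hence
\[
E_n:=n\av{\Gamma(F)}-\tr\Gamma(\Sigma)=\sum_j\av{\big[\Gamma(F)-\Gamma(u_j)-\Gamma'(u_j)(F-u_j)\big]|\phi_j|^2}.
\]
Since $\Gamma$ is convex with $1$-Lipschitz derivative, the bracket lies between $\frac12(H^*-\Gamma'(u_j))^2$ and $\frac12(F-u_j)^2$.

Let $\Pi$ project onto the span of the $\phi_j$. Then $\|(H^*-\Gamma'(u_j))\phi_j\|\ge\|(I-\Pi)H^*\phi_j\|$ and $(F-u_j)\phi_j=(I-\Pi)F\phi_j$. For a bounded function $f$ with Fourier coefficients $f_k$, changing to the basis of exponentials gives $\sum_j\|(I-\Pi)f\phi_j\|^2=\sum_k\min[|k|,n]\,|f_k|^2$. Therefore
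\begin{equation}\label{eq:En}
0<\tfrac12\sum_{k\ne0}|H^*_k|^2\le E_n\le\tfrac12\sum_k|k||F_k|^2<\infty .
\end{equation}

For the lower bound, apply Lemma \ref{lem:matrix} with $Q=0$ to each batch. The information in its reconstruction is at most the mean length of its word, and the link must carry all the words. With (\ref{eq:base}) this gives $2(\overline\mu-r^*)\ge E_n/n$. Now use (\ref{eq:power}), (\ref{eq:En}) and $n\le L+1$.

For the upper bound, let $r_n$ be the rate-distortion function per sample of one batch at distortion $d_{av}$, and let $\theta_n\ge d_{av}$ be its water level. Applying the upper bound in (\ref{eq:En}) to $F/\theta_n$ gives
\[
2r_n+\frac{d_{av}}{\theta_n}\le\av{F/\theta_n-\Gamma(F/\theta_n)}+O(1/n)\le2r^*+\frac{d_{av}}{\theta_n}+O(1/n).
\]
The second step uses $u-\Gamma(u)=\min_{0<d\le u}[\log(u/d)+d]$. For large $N$, the source coding theorem \cite{berger} thus gives fixed-length batch codes of rate $r^*+O(1/n)$. Take $n=\ell=\lfloor L/3\rfloor$, feed each word to the queue evenly over $n$ slots, and apply Lemma \ref{lem:link}(a). \qed

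\section*{Appendix C -- Proof of Theorem \ref{thm:lower}(b)}

Matrix norms below are Frobenius norms. The function $\Gamma(u^2)$ has a $4$-Lipschitz derivative, so $2u^2-\Gamma(u^2)$ is even and convex. Summing an even convex function over singular values gives a convex function of a matrix \cite{lewis}. Thus $2\|A\|^2-\tr\Gamma(A^\top A)$ lies above its tangent at $A=\Sigma^{1/2}$. For $A=\Sigma^{1/2}+\Sigma^{-1/2}Q$ and $F_{min}=\min F$, this gives
\[
\tr\Gamma(A^\top A)\le\tr\Gamma(\Sigma)+2\tr(Q\Gamma'(\Sigma))+2\|Q\|^2/F_{min}.
\]
For each fixed $\zeta$, choose $Q=\frac12F_{min}(\mathbf H-\Gamma'(\Sigma))^\top$ in Lemma \ref{lem:matrix}. Then
\begin{equation}\label{eq:stab}
2I_T+D_T\ge\tr\Sigma-\tr\Gamma(\Sigma)+\tfrac12F_{min}\|\mathbf H-\Gamma'(\Sigma)\|^2 .
\end{equation}
The matrix $\Gamma'(\Sigma)$ is within $o(\sqrt T)$ of the Toeplitz matrix with symbol $H^*$. Let $\tau(m)=\sum_{k>m}|H^*_k|^2$. By (\ref{eq:zeros}),
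\[
\|\mathbf H-\Gamma'(\Sigma)\|^2\ge\tfrac12\sum_{t<T}\big[\tau(L(t))-\tau(T-1-t)\big]-o(T)=\tfrac12\sum_{t<T}\tau(L(t))-o(T),
\]
uniformly in $\zeta$.

The second derivative of $H^*$ is a bounded function plus a point mass $c_j$ at each crossing. Hence $2\pi k^2|H^*_k|=|\sum_jc_je^{ik\omega_j}|+o(1)$. The mean square of this exponential sum over $m<k\le2m$ tends to $\sum_jc_j^2>0$. It follows that $\tau(m)\ge c'(1+m)^{-3}$ for some $c'>0$ and all $m\ge0$.

Average (\ref{eq:stab}) over $\zeta$, divide by $T$, and apply Jensen's inequality to $(1+m)^{-3}$. With (\ref{eq:base}) and (\ref{eq:info}) this gives $\overline\mu-r^*\ge\frac18c'F_{min}(1+L)^{-3}$. Now use (\ref{eq:power}). \qed

\section*{Appendix D -- Proof of Lemma \ref{lem:coder}}

Put $Y=H^2F+Z$ and $\sigma^2=\exp\av{\log Z}$. Let $a$ be a finite order prediction error filter for the spectrum $Y$. It is monic and has a stable causal inverse, so $\av{\log|a|^2}=0$. By the Szeg\H{o}--Kolmogorov formula, $\sigma_Y^2:=\av{|a|^2Y}$ tends to $\exp\av{\log Y}$ as the order grows. Choose the order so that $r_0:=\frac12\log(\sigma_Y^2/\sigma^2)<r$. Spectral factorization gives a monic causal filter $b$ with $\sigma^2|b|^2=|a|^2Z$. Let $u$ be the result of filtering $x$ by $aH$. This filter is finite, and $u(t)$ is known on slot $t+n$.

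\emph{An ideal system.} Divide time into epochs of $T$ slots, starting once the filter has enough samples. The finitely many earlier reconstructions are set to zero. In an epoch that starts at $t_0$, let
\begin{equation}\label{eq:loop}
q(t)=u(t)+\sum_{j=0}^{t-t_0}b_j\nu(t-j),
\end{equation}
where the $\nu(t)$ are independent $\mathcal N(0,\sigma^2I_N)$ vectors. Let $y$ be $q$ filtered by $1/a$ from a zero initial state. Each coordinate of $q(t)$ has variance at most $\sigma_Y^2$. As $t-t_0\to\infty$, the mean square error per sensor tends to $d(H,Z)$. We can therefore fix $T$, and a level at which the coordinates of $y$ are clipped, so that the average distortion over an epoch is below $d$.

\emph{Simulation at fixed rate.} We use rejection sampling, as in \cite{hjmr}. Given the source and the earlier values of $q$, the vector $q(t)$ has a Gaussian density $f$ with covariance $\sigma^2I_N$ and a mean known to the node. Let $f_0$ be the density of $\mathcal N(0,\sigma_Y^2I_N)$, and fix $r_0<r_1<r_2<r$.

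For each slot, both ends draw $\lceil e^{Nr_2}\rceil$ codewords from $f_0$ using their shared coins. The node accepts each independently with probability $\min[1,e^{-Nr_1}f/f_0]$. It emits the index of the first accepted word, or index $1$ if there is none. That word is used as $q(t)$, and $\nu(t)$ is defined by (\ref{eq:loop}).

Let $m=\int\min[f,e^{Nr_1}f_0]$. The law of the chosen word is within total variation distance $1-m+\exp(-me^{N(r_2-r_1)})$ of $f$. In the ideal system, $\log(f/f_0)$ evaluated at $q(t)$ is a sum of $N$ i.i.d.\ terms of mean at most $r_0$. The law of large numbers gives $\E[1-m]\to0$ in that system. Summing over the $T$ slots, the real and ideal laws of an epoch converge in total variation as $N\to\infty$. Because of clipping, $\E D(t)^2$ is bounded uniformly in $N$ in both systems. Hence their mean distortions converge as well. \qed

\section*{Appendix E -- Proof of Lemma \ref{lem:link}}

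Let $U(t)$ be the backlog per sensor after the arrival on slot $t$. With first-in first-out service, the deadline is met if $U(t)\le r\ell$ for all $t$.

On a static channel, $g^*(r)$ is attained by mixing two powers with rates $r_1\le r\le r_2$. Use the second exactly when $U\ge\mu_{max}$. Then $U\le2\mu_{max}$ and no service is wasted, so the average power is $g^*(r)$.

In general, choose $\eta>0$ with $[r^*-2\eta,r^*+2\eta]\subset(0,\min_sC(P_{max},s))$, and let $|r-r^*|\le\eta$. Put $b=r\ell/2$ and $u=U-b$. Use zero power if $U<\mu_{max}$, and use $P_{max}$ if $U>2b-\mu_{max}$. Call these \emph{boundary slots}. On all other slots use the optimal stationary rule for mean rate $r+f(u)$, where $f$ has the sign of $u$ and $|f|\le\eta$.

Then $|u|\le b$ always, no service is wasted, and each step has size at most $\mu_{max}$. On every slot the mean step is toward $u=0$ and has size at least $|f(u)|$. Let $\varphi$ be the average fraction of boundary slots. Since average service equals $r$, the time average of $f$ over the other slots is $O(\varphi)$.

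For (b), take $\eta$ small enough that $g^*$ is affine on the interval above, and let $f=\eta\sgn u$. For small $c>0$ and $|u|\ge\mu_{max}$, one step multiplies $e^{c|u|}$ by at most $1-c\eta/2$ in expectation. Hence $e^{c|u|}$ has a time average bounded independently of $b$, and $\varphi=O(e^{-cb})$. The average power is $g^*(r)+O(\varphi)$.

For (a) and (c), let $\gamma=8\mu_{max}^2$, $b'=b+\max[2\mu_{max},\gamma/\eta]$, and
\[
f(u)=\gamma\sgn(u)\left(\frac1{b'-|u|}-\frac1{b'}\right),\qquad\Lambda(u)=\int_0^uf .
\]
We have $f'(u)=(|f(u)|+\gamma/b')^2/\gamma$, and $f'$ grows by a factor of at most $4$ during one step. The conditional drift of $\Lambda$ is therefore at most
\[
-f^2+\tfrac12\mu_{max}^2\left(8f^2/\gamma+8\gamma/b^2\right)=-\tfrac12f^2+O(b^{-2}).
\]
Summing over time gives $\overline{f^2}=O(\ell^{-2})$. On boundary slots $|f|$ is bounded below by a positive constant, so $\varphi=O(\ell^{-2})$. Part (a) follows because $g^*$ is Lipschitz near $r^*$. Part (c) follows by inserting $m=r+f(u)$ into the assumed expansion and averaging. \qed

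\section*{Appendix F -- Lower Bound in Theorem \ref{thm:fading}}

Consider a policy with average delay $L$ and excess power $\epsilon$. Under (A3), each $P-\lambda C(P,s)$ is strongly convex. Hence $\sum_s\pi_s\mu_s=r^*$, and by Jensen's inequality there is $c_0>0$ with
\[
\E P(t)-P^*_{av}\ge\lambda(\E\mu(t)-r^*)+c_0\E(\mu(t)-\mu_{S(t)})^2 .
\]
Lemma \ref{lem:matrix} with $Q=0$ shows that the $\liminf$ time average of $\E\mu(t)$ is at least $r^*$. Therefore
\begin{equation}\label{eq:close}
\overline\mu-r^*\le\epsilon/\lambda,\qquad\overline{(\mu-\mu_S)^2}\le\epsilon/c_0 .
\end{equation}

\emph{Step 1: An arrival process.} Extend the source stationarily to negative times, with $y(t)=0$ there. Replace each $y(t)$, $t\ge0$, by the conditional mean of $x(t)$ given $\zeta$ and the words up to slot $t+L(t)$. This does not increase distortion, and it bounds the second moments of $y$. Let $t'=t+L+L(t+L)$, which is non-decreasing in $t$. For fixed $\zeta$, define
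\[
i(t)=\frac1NI\big(x(t);\,M(0),\ldots,M(t')\ \big|\ x(\tau),\ \tau<t\big).
\]
The words sent before a slot $t_1$ are functions of $\zeta$ and the samples before $t_1$. The chain rule thus gives, for $0\le t_1\le t_2$,
\begin{equation}\label{eq:interval}
\sum_{t=t_1}^{t_2}i(t)\le\sum_{t=t_1}^{t_2'}\mu(t)\le\sum_{t=t_1}^{t_2}\mu(t)+\mu_{max}\big(L+L(t_2+L)\big).
\end{equation}
In particular $\overline i\le\overline\mu$.

\emph{Step 2: The arrivals are rarely much below $r^*$.} Let $G^*=\min[F,1]$ and $G(\omega)=\int k_0(u)G^*(\omega-u/L)\,du$, with $k_0$ from Appendix A. Then $G$ is an even trigonometric polynomial of degree at most $L$, and $\min F\le G\le1$. The function $G^*$ is Lipschitz and its second derivative is a finite measure. Hence $\|G-G^*\|_\infty=O(1/L)$ and $\|G-G^*\|_1=O(L^{-2})$. Where $F>1$, we also have $|G-G^*|=O(L^{-1}(1+L\delta(\omega))^{-3})$.

Put $r_G=\frac12\av{\log(F/G)}=r^*+O(L^{-2})$. Taylor expansion in $G$ about $G^*$ gives
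\begin{equation}\label{eq:loss}
\av{F/G-1-\log(F/G)-\Gamma(F)}=O\Big(\av{(F-1)_+|G-G^*|+(G-G^*)^2}\Big)=O(L^{-3}).
\end{equation}

Let $\sigma^2=\exp\av{\log G}$. The Fej\'er--Riesz factorization gives a monic causal filter $a$, with summable coefficients, such that $|a|^2=\sigma^2/G$. Let $e$ be the filtered sequence $a(x-Gy)$, and put $v(t)=\E[|e(t)|^2\mid\zeta]/(N\sigma^2)$. The vector $e(t)-x(t)$ is determined by $\zeta$, the samples before $t$, and the words up to $t'$. The innovation variance of the source is $\exp\av{\log F}$. The Gaussian entropy bound therefore gives $2i(t)\ge2r_G-\log v(t)$, and so
\begin{equation}\label{eq:v}
v(t)\ge e^{2(r_G-i(t))}\ge1+2(r_G-i(t))+2(r_G-i(t))_+^2 .
\end{equation}

Because $G\le1$, all complex numbers $X$ and $Y$ satisfy
\[
|X-GY|^2/G\le|X-Y|^2+(1/G-1)|X|^2 .
\]
Apply this to the Fourier transforms of $x_i$ and $y_i$ truncated to $[0,T)$, and use Parseval's identity. Truncation contributes $o(T)$, since the filters are summable and second moments are bounded. We obtain $\overline v\le d_{av}+\av{F/G-F}$. Combining this with (\ref{eq:base}), (\ref{eq:close}), (\ref{eq:loss}) and (\ref{eq:v}) yields
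\begin{equation}\label{eq:deficit}
\overline{(r_G-i)_+^2}\le\overline\mu-r^*+O(L^{-3})=O(\epsilon+L^{-3}).
\end{equation}

\emph{Step 3: Channel fluctuations.} For an interval $[t_1,t_2]$ of $m$ slots, (\ref{eq:interval}) gives
\begin{align*}
\Big(\sum_{t=t_1}^{t_2}(r^*-\mu_{S(t)})\Big)_+\le{}&m|r^*-r_G|+\sum_{t=t_1}^{t_2}\Big[(r_G-i(t))_++|\mu(t)-\mu_{S(t)}|\Big]\\
&+\mu_{max}\big(L+L(t_2+L)\big).
\end{align*}
The summands on the left are i.i.d.\ and bounded, with mean zero and positive variance. By the central limit theorem, the left side has mean at least $c_1\sqrt m$ for some $c_1>0$. Take expectations and average over $t_1$. By (\ref{eq:close}), (\ref{eq:deficit}) and the Cauchy--Schwarz inequality,
\[
c_1\sqrt m\le2\mu_{max}L+O\big(m(\sqrt\epsilon+L^{-3/2})\big).
\]
Choosing $m=\lceil(4\mu_{max}L/c_1)^2\rceil$ gives $\sqrt\epsilon+L^{-3/2}=\Omega(1/L)$. Hence $\epsilon=\Omega(1/L^2)$, with a constant independent of $N$ and the policy. \qed

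\end{document}
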